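# On the minimal dimension of stochastic differential equation models for channel noise in Hodgkin-Huxley spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

The random gating of ion channels makes a neuron's spike times vary from trial to trial. Markov chain models of this *channel noise* are well approximated by the stochastic differential equation (SDE) of Fox and Lu, but that equation has twelve variables where the Hodgkin-Huxley equations have four. Goldwyn, Imennov, Famulare and Shea-Brown showed that several smaller models fail, and called for an accurate model closer to the classical equations.

We prove that twelve variables are necessary and sufficient to reproduce the joint law of the spike times in the limit of many channels. The result concerns a finite time window and spikes that are transversal threshold crossings of the noise-free voltage. Necessity holds for an open dense set of the stimuli that evoke at least 24 such spikes, and ten spikes already exclude four variables. It covers nonlinear SDEs tuned to the stimulus and the channel count, provided that they obey uniform Lipschitz, noise and initial-data bounds and that their noise-free voltage has a transversally crossing limit. Correlation functions alone cannot give this bound, since five variables suffice to match all limiting spike-time covariances. The minimum is attained by the Hodgkin-Huxley equations with rescaled subunit noise and eight scalar Ornstein-Uhlenbeck variables. The channel SDE is minimal in the same sense for every kinetic scheme with analytic rates that, at rest, is reversible and stable and has distinct relaxation rates, all visible in the current noise.

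## I. Introduction

The Hodgkin-Huxley (HH) equations [1] describe the action potential with four variables: the voltage, and the fractions $m$, $h$, $n$ of open channel subunits. A real membrane has finitely many channels, which open and close at random. The standard model of the resulting *channel noise* assigns a Markov chain (MC) to each channel and couples the chains through the voltage.

MC models are costly to simulate and hard to analyze, so Fox and Lu [2] proposed two SDE approximations. Their *subunit* model adds noise to the four HH variables. Their *channel* model follows the voltage, four independent $\mathrm K^+$ state occupancies and seven independent $\mathrm{Na}^+$ state occupancies. Simulations showed that the subunit model is inaccurate even for large channel counts [3]. Goldwyn, Imennov, Famulare and Shea-Brown [4] traced its failure, and that of a variant [5], to the grouping of subunits into channels. They found the channel model accurate, but noted that a model nearer to the four-dimensional equations remained desirable.

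Later work clarified the channel model and made it cheaper. Central limit theorems justify it, including for threshold crossing times [6]. Its matrix square roots can be avoided [7–9], and some of its noise sources can be dropped with little loss [9, 10]. Other models add Ornstein-Uhlenbeck (OU) processes, fitted in voltage clamp, to the HH conductances [4, 11], but these give the wrong variance during a spike [12]. Each negative finding concerns a particular construction. We know of no earlier result that says whether *some* SDE with fewer variables could produce the right spike trains.

In this paper we answer that question in the limit of many channels, for spikes evoked by the stimulus. Section II defines a broad class of SDE models with uniform regularity bounds and states the main result: within this class, and for generic stimuli with enough spikes, the minimal dimension is twelve. Section III splits channel noise into eleven modes along an arbitrary voltage trajectory and constructs models that attain the minimum. Section IV shows that every mode leaves a separate trace in the spike times, and that a nonlinear model in the class cannot store these traces in fewer variables.

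Our tools have classical sources. The modes come from Hoeffding's decomposition [13], taken about the time-dependent binomial law studied by Keener [14]. For *linear* models, bounding the dimension by the rank of a past-future covariance is standard in stochastic realization theory [15]; see [16] for exact nonlinear realization with given driving noise. To treat nonlinear approximations in law we use a packing argument of the usual metric-entropy kind [17].

## II. Conductance models and their state variables

### A. Markov Chain Model

A membrane of area $N\ge1$ contains $N_a=\rho_aN$ channels of type $a\in\{\mathrm{Na},\mathrm K\}$. Its voltage obeys

$$
C\frac{dV}{dt}=I(t)-g_{\rm L}(V-E_{\rm L})-\sum_a\bar g_af_a\,(V-E_a),\tag{1}
$$

where $f_a$ is the fraction of open channels and the stimulus $I$ is continuous on a fixed interval $[0,T]$. The constants $C,g_{\rm L},\bar g_a,\rho_a$ are positive, and $E_{\rm Na}=115$ mV, $E_{\rm K}=-12$ mV.

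A $\mathrm K^+$ channel has $k_n=4$ subunits of type $n$. A $\mathrm{Na}^+$ channel has $k_m=3$ subunits of type $m$ and $k_h=1$ of type $h$. A channel conducts when all its subunits are open. Each subunit of type $x$ opens at rate $\alpha_x(V)$ and closes at rate $\beta_x(V)$, where

$$
\begin{aligned}
\alpha_n&=\frac{0.01(10-V)}{e^{(10-V)/10}-1},&\alpha_m&=\frac{0.1(25-V)}{e^{(25-V)/10}-1},&\alpha_h&=0.07e^{-V/20},\\
\beta_n&=0.125e^{-V/80},&\beta_m&=4e^{-V/18},&\beta_h&=\frac1{e^{(30-V)/10}+1}.
\end{aligned}
$$

These functions are positive and real analytic. Initially $V=0$ and the subunits are independent and at equilibrium. The leak keeps $V$ in a bounded interval that does not depend on $N$.

### B. Deterministic Model and Spike Times

The HH equations are Eqn. (1) with $f_a$ replaced by $\mu_{\rm Na}=m^3h$ and $\mu_{\rm K}=n^4$, together with

$$
\dot x=\alpha_x(1-x)-\beta_xx,\qquad x=m,h,n.\tag{2}
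$$

We write $v(t)$ for their voltage, with the gates started at equilibrium and $v(0)=0$. The gating variables stay in a compact subset of $(0,1)$. Given any $v\in C^1[0,T]$ with $v(0)=0$, one can solve Eqn. (2) and read $I$ from Eqn. (1). Thus $I\mapsto v$ is a homeomorphism from $C[0,T]$ onto this set of curves.

Following [4], we say that a voltage trace has a *spike* at time $t$ if it equals $\theta=60$ mV at $t$ and is below $\theta$ on $[t-2,t)\cap[0,T]$. A curve $v\in C^1[0,T]$ is *regular* if $v(0)<\theta$, $v(T)\ne\theta$, $\dot v\ne0$ whenever $v=\theta$, and every upward crossing is a spike. This condition is open in $C^1$, and the spike times vary continuously with $v$. A stimulus is regular if its HH voltage is. We denote its deterministic spike times by $t_1<\dots<t_\nu$.

### C. SDE Models

#### 1. Admissible models

A model of *dimension* $d$ is a family of equations

$$
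dZ=b_N(t,Z)\,dt+N^{-1/2}\sigma_N(t,Z)\,dW,\qquad Z\in\mathbb R^d,\tag{3}
$$

with continuous coefficients, whose first coordinate is the voltage. The Brownian motion $W$ has any finite dimension and is independent of $Z(0)$. The coefficients may depend on $N$ and on the whole stimulus. The model is *admissible with constant* $L$ if the following hold.

* **(A1)** For all $N,t,z,z'$, with the Frobenius norm on matrices,
$$|b_N(t,z)-b_N(t,z')|\le L|z-z'|,\quad\|\sigma_N\|\le L,\quad\|\sigma_N(t,z)-\sigma_N(t,z')\|\le L\sqrt N\,|z-z'|.$$
* **(A2)** There are points $z_N^0$ such that $\Pr(\sqrt N|Z(0)-z_N^0|>u)\le2e^{-u^2/L^2}$ for all $u\ge0$.
* **(A3)** Let $z_N$ solve $\dot z=b_N(t,z)$ from $z_N^0$. Its first coordinate converges in $C^1[0,T]$ to a regular curve $\tilde v$ whose slope at each spike is at least $1/L$.

The curve $\tilde v$ need not be the HH voltage. An auxiliary noise variable $U$ of order one enters $Z$ as $U/\sqrt N$, and (A1) lets it have nonlinear, non-Gaussian dynamics. The uniform bounds are there to stop a model from storing several numbers in the digits of one.

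Suppose that $b$ and $\sigma$ do not depend on $N$ and are smooth in $z$ near the noise-free trajectory. Then (A1) holds after multiplication by a smooth cutoff, which changes the solution only with probability tending to zero. We always make this cutoff without further mention. It brings in the usual current-noise, subunit and channel models.

We compare a model with the MC model through

$$
\Delta_N=\sup_B\Big|\Pr\nolimits_{\rm MC}(\nu\text{ spikes, with times in }B)-\Pr\nolimits_{\rm model}(\nu\text{ spikes, with times in }B)\Big|,\tag{4}
$$

where $B$ ranges over *boxes* in $\mathbb R^\nu$, that is, products of possibly unbounded intervals. This distance is unchanged by rescaling time, so it detects errors in the spike jitter even though the jitter vanishes as $N\to\infty$.

#### 2. Mode SDE model

A *mode* $j$ of channel type $a$ is a nonzero vector of integers $0\le j_x\le k_x$, indexed by the subunit types of that channel. Its order is $|j|=\sum_xj_x$. There are four $\mathrm K^+$ modes and seven $\mathrm{Na}^+$ modes. Three modes have order one, and we label them $m,h,n$. The other eight have higher order. Define

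$$
\gamma_x=\frac12\Big(\frac{\alpha_x}{x}+\frac{\beta_x}{1-x}\Big),\qquad\gamma_j=\sum_xj_x\gamma_x,\qquad w_j=\mu_a\prod_x\Big[\binom{k_x}{j_x}\Big(\frac{1-x}{x}\Big)^{j_x}\Big]^{1/2}.\tag{5}
$$

Here and below, $a$ is the channel type to which $x$ or $j$ belongs. The *mode SDE* is Eqn. (1) with

$$
\begin{aligned}
f_a&=\mu_a+N_a^{-1/2}\sum_{j\text{ of type }a,\ |j|\ge2}w_jU_j,\\
dx&=[\alpha_x(1-x)-\beta_xx]\,dt+\sqrt{\frac{\alpha_x(1-x)+\beta_xx}{k_xN_a}}\;dW_x,\\
dU_j&=-\gamma_jU_j\,dt+\sqrt{2\gamma_j}\,dW_j,\qquad|j|\ge2.
\end{aligned}\tag{6}
$$

All coefficients are evaluated at the current $(V,m,h,n)$, and the Brownian motions are independent. Initially $V=0$ and the other variables are independent Gaussians. The $U_j$ are standard, and each gate has its equilibrium mean $x$ and variance $x(1-x)/(k_xN_a)$.

### D. Main Results

**Theorem 1.** *Consider regular stimuli on $[0,T]$ that evoke $\nu\ge1$ spikes.*

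*(a) For every such stimulus, the mode SDE is admissible, has dimension 12, and satisfies $\Delta_N\to0$. There is also an admissible model of dimension 12, with stimulus-dependent coefficients and a single Brownian motion, for which $\Delta_N\to0$.*

*(b) There is an open dense subset of these stimuli, in the uniform norm, on which the following holds. If $d\le11$ and $\nu\ge2d+2$, then every admissible model of dimension $d$ and constant $L$ satisfies*
$$\liminf_{N\to\infty}\Delta_N\ge\delta>0,$$
*where $\delta$ depends only on the stimulus and on $L$.*

*(c) For every such stimulus, there is an admissible model of dimension 5 whose rescaled spike-time deviations converge in law to a vector with the same mean and covariance as the corresponding limit for the MC model.*

Minimality does not depend on independent subunits. Consider Eqn. (1) with finitely many channel types. Let each be an irreducible finite Markov chain, with some states designated as open and with allowed transitions whose rates are positive and real analytic in $V$. Start at $V=0$ with independent channels at equilibrium, and put

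$$D=1+\sum_a(\text{number of states of type }a-1).$$

**Theorem 2.** *Suppose that, at $V=0$:*

1. *each chain satisfies detailed balance;*
2. *the $D-1$ nonzero relaxation rates of the chains are distinct, and each appears with nonzero weight in the voltage-clamp autocovariance of the total channel current;*
3. *the deterministic equilibrium, maintained by a constant current, is linearly stable.*

*Then, for each regular stimulus with $\nu\ge1$ spikes, the $D$-dimensional channel SDE of Fox and Lu is admissible and satisfies $\Delta_N\to0$. Moreover, Theorem 1(b) holds with $d\le D-1$ in place of $d\le11$.*

The channel SDE here is the one whose diffusion matrix is evaluated at the current occupancies, without the equilibrium approximation used in [4].

### E. The Distinction Between Time Scales and Variables

For intuition, take a channel with two independent subunits $z_1,z_2\in\{0,1\}$, each open with probability $x$. With $s_i=(z_i-x)/\sqrt{x(1-x)}$,

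$$z_1z_2=x^2+x\sqrt{x(1-x)}\,(s_1+s_2)+x(1-x)\,s_1s_2 .$$

The middle term counts open subunits. It carries the fraction $2x/(1+x)$ of the variance, which is the ratio found in [4] for independent subunit populations. The last term records which subunits share a channel, and it relaxes twice as fast. Summed over many channels, the two terms become independent Gaussian modes.

One might expect each relaxation rate to require its own variable. Theorem 1(c) shows that this is false at the level of covariances. The actual obstruction is that twelve early spikes predict twelve later ones in twelve independent directions. Fluctuations of up to $R$ standard deviations therefore give about $R^{12}$ distinguishable futures, while an admissible model has only about $R^d$ distinguishable states that are reached with comparable probability.

## III. Fluctuation Analysis Outside Voltage Clamp

### A. Markov Chain Model

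Evaluate the quantities in Eqn. (5) along the HH solution, and set

$$
G=\frac{g_{\rm L}+\sum_a\bar g_a\mu_a}{C},\qquad c_j=-\frac{\bar g_aw_j(v-E_a)}{C\sqrt{\rho_a}},\qquad\eta_x=\sqrt{\frac{k_x\rho_a}{x(1-x)}}\,\big[\alpha_x'(v)(1-x)-\beta_x'(v)x\big].
$$

Put $\eta_j=0$ for $|j|\ge2$. Let $\xi=(y,(u_j)_j)\in\mathbb R^{12}$ solve

$$
dy=\Big(-Gy+\sum_jc_ju_j\Big)dt,\qquad du_j=(-\gamma_ju_j+\eta_jy)\,dt+\sqrt{2\gamma_j}\,dW_j,\tag{7}
$$

with $y(0)=0$ and independent standard Gaussian $u_j(0)$. We write $A(t)$ for the drift matrix and $Q(t)=\operatorname{diag}(0,(2\gamma_j)_j)$ for the diffusion matrix. The voltage coordinate has index $0$.

**Proposition 1.** *For the MC model and any continuous stimulus, $\sqrt N(V-v)$ converges in law to $y$ in $C[0,T]$.*

A Gaussian limit is known from [6]. The additional content is the diagonal form (7), which holds along every trajectory.

*Proof.* For subunit $i$, of type $x$ and in state $z_i$, put

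$$s_i=\frac{z_i-x(t)}{\sqrt{x(t)(1-x(t))}}.$$

For a set $S$ of subunits of one channel, put $s_S=\prod_{i\in S}s_i$. These functions form an orthonormal basis under the product law with open probabilities $x(t)$. Let $\phi_j$ be the sum of $s_S$ over all $S$ containing $j_x$ subunits of each type $x$, divided by $\prod_x\binom{k_x}{j_x}^{1/2}$. Define

$$u_j^N=N_a^{-1/2}\sum_{\text{channels of type }a}\phi_j,\qquad y^N=\sqrt N(V-v),\qquad\xi^N=(y^N,u^N).$$

Expanding $\prod_iz_i=\prod_i\big(x+\sqrt{x(1-x)}\,s_i\big)$ gives the exact identity

$$f_a=\mu_a+N_a^{-1/2}\sum_{j\text{ of type }a}w_ju_j^N.$$

Inserting it in Eqn. (1) yields $\dot y^N=-Gy^N+\sum_jc_ju_j^N+O(N^{-1/2}|\xi^N|^2)$.

Let $\mathcal L$ be $\partial_t$ plus the generator of one channel at the actual voltage $V$. Write $\delta\alpha_x=\alpha_x(V)-\alpha_x(v)$, and similarly $\delta\beta_x$. Equation (2) gives $\frac d{dt}\log\sqrt{x(1-x)}=\gamma_x-\alpha_x(v)-\beta_x(v)$. Hence

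$$
\mathcal Ls_i=-(\gamma_x+\delta\alpha_x+\delta\beta_x)s_i+\epsilon_x,\qquad\epsilon_x=\frac{\delta\alpha_x(1-x)-\delta\beta_x\,x}{\sqrt{x(1-x)}}.
$$

Subunits flip one at a time, so $\mathcal L$ acts on $s_S$ by the product rule. For $|j|=1$, the term $\epsilon_x$ adds

$$\sqrt{k_xN_a}\,\epsilon_x=\eta_xy^N+O(N^{-1/2}|y^N|^2)$$

to the drift of $u_j^N$. For $|j|\ge2$ it multiplies modes of order $|j|-1$ and adds $O(N^{-1/2}|\xi^N|^2)$. The terms $(\delta\alpha_x+\delta\beta_x)u_j^N$ obey the same bound.

It remains to find the noise covariance. A flip of subunit $i\in S$ changes $s_S$ by $\pm s_{S\setminus i}/\sqrt{x(1-x)}$. Its rate depends on the channel state only through $z_i$. At voltage $v$, the mean of this rate under the product law is $\alpha_x(1-x)+\beta_xx=2\gamma_x\,x(1-x)$. The mean covariation rate of $s_S$ and $s_{S'}$ is therefore

$$\sum_{i\in S\cap S'}2\gamma_{x(i)}\,\mathrm E[s_{S\setminus i}\,s_{S'\setminus i}]=\mathbf 1_{S=S'}\sum_{i\in S}2\gamma_{x(i)}.$$

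For $\phi_j$ and $\phi_l$ it is $2\gamma_j\mathbf 1_{j=l}$. Before averaging, their covariation rate is a function of the channel state that is symmetric in subunits of the same type. It thus equals its mean plus a bounded linear combination of the $\phi$'s. Averaging over channels, and replacing $V$ by $v$, leaves an error $O(N^{-1/2}|\xi^N|)$. Different channel types never jump together.

Altogether, for a martingale $M^N$ with jumps of size $O(N^{-1/2})$,

$$
d\xi^N=\big[A\xi^N+O(N^{-1/2}|\xi^N|^2)\big]dt+dM^N,\qquad d\langle M^N\rangle=\big[Q+O(N^{-1/2}|\xi^N|)\big]dt.\tag{8}
$$

Appendix A passes to the limit. ∎

The next lemma, proved in Appendix B, converts voltage fluctuations into spike-time fluctuations.

**Lemma 1.** *Let $V^N=v_N+N^{-1/2}X^N$, where the $v_N$ are deterministic and converge in $C^1$ to a regular curve $\tilde v$, and $X^N$ is tight in $C[0,T]$. Let $t_i$ and $t_i^N$ be the spike times of $\tilde v$ and $v_N$. With probability tending to one, $V^N$ has the same number of spikes as $\tilde v$. Its spike times $\tau_i^N$ satisfy*

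$$\sqrt N(\tau_i^N-t_i^N)+X^N(t_i)/\dot{\tilde v}(t_i)\to0\quad\text{in probability.}$$

For a regular stimulus, the MC model therefore satisfies

$$
\big(\sqrt N(\tau_i^N-t_i)\big)_{i\le\nu}\Rightarrow\zeta,\qquad\zeta_i=-y(t_i)/\dot v(t_i).\tag{9}
$$

Each $\zeta_i$ has positive variance. To see this, solve $\dot p=-A^{\mathsf T}p$ backward from $p(t_i)=\mathbf e_0$. Then $\operatorname{Var}y(t_i)\ge\int_0^{t_i}p^{\mathsf T}Qp\,ds$. If the integral vanished, all channel components of $p$ would vanish, and the equation for $p$ would force $c_jp_0\equiv0$. This is impossible near $t_i$, where $p_0\ne0$ and $v$ is not constant.

The limit in Eqn. (9) thus has continuous marginals, so the convergence is uniform over boxes. Consequently, any model in which $\sqrt N(V-v)\Rightarrow y$ satisfies $\Delta_N\to0$.

### B. Mode SDE Model

In the variables $Z=(V,m,h,n,(U_j/\sqrt N)_{|j|\ge2})$, the mode SDE has the form (3) with smooth coefficients independent of $N$. Its noise-free solution $z(t)$ is the HH solution with $U=0$. It is therefore admissible. By Appendix B, $\sqrt N(Z-z)$ converges to the solution of the linearized equation.

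In that equation, a gating deviation $\hat x$ obeys

$$d\hat x=\big\{-(\alpha_x+\beta_x)\hat x+[\alpha_x'(1-x)-\beta_x'x]\,y\big\}dt+\sqrt{\frac{2\gamma_x\,x(1-x)}{k_x\rho_a}}\;dW_x .$$

Substitute $u_x=\hat x\sqrt{k_x\rho_a/(x(1-x))}$, and put $u_j=U_j$ for $|j|\ge2$. This gives the mode equations in (7). The contribution of $\hat x$ to the rescaled open fraction is $k_x\mu_a\hat x/x=w_xu_x/\sqrt{\rho_a}$, so the voltage equation agrees as well. This proves the first claim of Theorem 1(a).

### C. A Model with One Noise Source

The quasistationary model of [4] drives all time scales of a channel with one Brownian motion. The innovations representation extends this idea beyond voltage clamp.

Let $J=\sum_jc_ju_j$. The $c_j$ are $C^1$, so $J$ has a drift linear in $\xi$ and a noise intensity $\sum_j2\gamma_jc_j^2$. This intensity is continuous, and it is positive because $v$ cannot equal both reversal potentials. The Kalman-Bucy theorem with correlated noises [18, Thm. 10.3] therefore applies. It states that $\hat\xi(t)=\mathrm E[\xi(t)\mid J(s),s\le t]$ solves

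$$d\hat\xi=A\hat\xi\,dt+k(t)\,d\widehat W,$$

where $k$ is a continuous deterministic vector, $\hat\xi(0)$ is centered Gaussian, and $\widehat W$ is a scalar Brownian motion independent of $\hat\xi(0)$.

Since $\dot y=-Gy+J$ and $y(0)=0$, the past of $J$ determines $y$. Hence $\hat y=y$. The process $Z=v\,\mathbf e_0+\hat\xi/\sqrt N$ is an admissible model of dimension 12 with voltage $v+y/\sqrt N$. This completes the proof of Theorem 1(a).

### D. A Five-Variable Model

The diffusion $d\Theta=-\Theta\,dt+(1-\Theta^2)\,dW$ leaves $[-1,1]$ invariant, so it has a stationary law $\pi$ there. This law has mean zero. Its variance $\varsigma^2$ is positive because the noise does not vanish at $0$.

Assign the centers $o_j=0,4,\dots,28$ to the eight higher modes. Let $\psi_j$ be a Lipschitz function that equals $\Theta-o_j$ for $|\Theta-o_j|\le1$ and vanishes for $|\Theta-o_j|\ge2$. In Eqn. (6), replace the eight OU equations by

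$$
U_j=\frac{\sqrt8}{\varsigma}\,\psi_j(\Theta),\qquad d\Theta=-\sum_j\gamma_j\psi_j(\Theta)\,dt+\sum_j\sqrt{\gamma_j}\,\big(1-(\Theta-o_j)^2\big)_+\,dW.
$$

Start $\Theta$, independently of everything else, from $\pi$ translated to a uniformly chosen center. With fifth coordinate $\Theta/\sqrt N$, whose noise-free value we take to be $0$, this model is admissible.

As $N\to\infty$, the rates $\gamma_j$ become deterministic and the first four equations linearize as before (Appendix B). The limiting $\Theta$ stays in its initial interval, where it is a deterministic time change of the stationary diffusion. The limiting $U_j$ are thus centered and independent of the first-order noises, and

$$\mathrm E[U_j(s)U_l(t)]=\mathbf 1_{j=l}\exp\Big(-\int_s^t\gamma_j\Big),\qquad s\le t.$$

These are the covariances of the higher modes in Eqn. (7). The limiting voltage deviation is linear in its inputs, so it has the same mean and covariance as $y$. Lemma 1 now proves Theorem 1(c).

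## IV. The Memory of a Spike Train

Write $\Gamma_v(s,t)=\operatorname{Cov}(y(s),y(t))$ for the covariance associated with the curve $v$. For ordered times, define

$$\Psi_r(v;t_1,\dots,t_{2r})=\det\big[\Gamma_v(t_i,t_{r+l})\big]_{i,l=1}^r .$$

We show that this determinant is generically nonzero at the spike times for every $r\le12$. We then deduce the lower bound.

### A. Constant Holding Potential

Take $v\equiv0$, which is the response to a constant current. The voltage still fluctuates, and it feeds back on the gates. The coefficients in Eqn. (7) are now constant, every $c_j$ is nonzero, and $\gamma_j$ equals $\lambda_j=\sum_xj_x(\alpha_x(0)+\beta_x(0))$. In $\mathrm{ms}^{-1}$ these rates are approximately

$$
\mathrm K^+:\ 0.183,\ 0.366,\ 0.550,\ 0.733;\qquad\mathrm{Na}^+:\ 0.117,\ 4.224,\ 4.341,\ 8.447,\ 8.565,\ 12.671,\ 12.788.
$$

In particular, they are distinct.

**Lemma 2.** *For each $r\le12$, $\Psi_r(0;t_1,\dots,t_{2r})\ne0$ on a dense set of times $0<t_1<\dots<t_{2r}$.*

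*Proof.* The covariance matrix $P(s)$ of $\xi(s)$ solves $\dot P=AP+PA^{\mathsf T}+Q$, with $P(0)=\operatorname{diag}(0,1,\dots,1)$. For $s\le t$,

$$\Gamma_0(s,t)=F(t)\cdot H(s),\qquad F(t)=e^{tA^{\mathsf T}}\mathbf e_0,\qquad H(s)=e^{-sA}P(s)\mathbf e_0 .$$

We claim that the values of $F$ span $\mathbb R^{12}$, and that those of $H$ do too.

A vector orthogonal to every $F(t)$ starts a noise-free solution of Eqn. (7) with $y\equiv0$. Then $u_j(t)=u_j(0)e^{-\lambda_jt}$ and $\sum_jc_ju_j\equiv0$. The rates are distinct, so the vector is zero.

Now let $p^0$ be orthogonal to every $H(s)$. Put $p(s)=e^{-sA^{\mathsf T}}p^0$ and $q=Pp$. Then $q_0\equiv0$ and $\dot q=Aq+Qp$. In components,

$$
\dot p_0=Gp_0-\sum_j\eta_jp_j,\qquad\dot p_j=\lambda_jp_j-c_jp_0,\qquad\dot q_j=-\lambda_jq_j+2\lambda_jp_j,\qquad\sum_jc_jq_j=0,
$$

with $q_j(0)=p_j^0$. Denote Laplace transforms, which are rational functions, by bars. Solving the middle two equations gives

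$$\bar q_j=\frac{p_j^0}{z-\lambda_j}-\frac{2\lambda_jc_j\,\bar p_0}{z^2-\lambda_j^2}.$$

The constraint $\sum_jc_jq_j=0$ becomes

$$
\bar p_0(z)\sum_j\frac{2\lambda_jc_j^2}{z^2-\lambda_j^2}=\sum_j\frac{c_jp_j^0}{z-\lambda_j}.\tag{10}
$$

The sum on the left has a pole at each $-\lambda_j$, while the right side is regular there. Hence $\bar p_0$ vanishes at eleven distinct points.

On the other hand, $\eta_j=0$ for $|j|\ge2$, so $(p_0,p_m,p_h,p_n)$ solves a closed four-dimensional linear system. The numerator of $\bar p_0$ therefore has degree at most three. It follows that $\bar p_0\equiv0$. Equation (10) then gives $p^0=0$, which proves the claim.

Choose twelve spanning values of $F$ and twelve of $H$. Their matrix of inner products is invertible, so it has a nonzero $r\times r$ minor. Thus $\det[F(t_{r+l})\cdot H(t_i)]$ is a real analytic function on $\mathbb R^{2r}$ that is not identically zero. It is nonzero on a dense set, and it equals $\Psi_r$ at ordered positive times. ∎

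### B. Spiking Trajectories

**Lemma 3.** *Let $r\le12$ and $2r\le\nu$. Among regular stimuli with $\nu$ spikes, those for which $\Psi_r\ne0$ at the first $2r$ spike times form an open dense set.*

*Proof.* We may work with the curve $v$ in the $C^1$ norm. The function $\Gamma_v$ is obtained by solving Eqn. (2) and then the linear equations for $P$ and for the transition matrix. The coefficients of these equations are analytic in $v(t)$ and the gating variables, and they do not involve $\dot v$. This has two consequences.

* By Gronwall's inequality, $\Psi_r$ is jointly continuous in the times and in $v$, where $v$ ranges over a uniformly bounded set with the $L^1$ distance.
* By analytic dependence on parameters, $\Psi_r$ at fixed times is real analytic along every line of curves $v$.

The first property gives openness.

For density, start from a regular $v$. By Lemma 2, there are times $t'=(t_1',\dots,t_{2r}')$, arbitrarily close to its first $2r$ spike times, with $\Psi_r(0;t')\ne0$. Compose $v$ with a diffeomorphism of $[0,T]$ that is $C^1$-close to the identity. This gives a regular curve $v_1$, close to $v$, whose first $2r$ spikes occur at $t'$.

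Next choose a smooth curve $v_2$ with values in $[0,\theta]$ that equals $\theta$ at each $t_i'$ and vanishes outside short intervals around these times. If the intervals are short enough, $L^1$ continuity gives $\Psi_r(v_2;t')\ne0$.

Along the line $(1-\varepsilon)v_1+\varepsilon v_2$, the determinant at $t'$ is analytic in $\varepsilon$ and nonzero at $\varepsilon=1$. It is therefore nonzero for all sufficiently small $\varepsilon>0$. Every curve on this line equals $\theta$ at each $t_i'$. For small $\varepsilon$, the curve is regular with $\nu$ spikes, and its first $2r$ spike times are exactly $t'$. ∎

### C. Lower Bound for Nonlinear Models

For two random vectors, let $\operatorname{dist}$ denote the largest difference between the probabilities they assign to a box.

**Lemma 4.** *Let $(\zeta_-,\zeta_+)$ be a centered Gaussian vector in $\mathbb R^r\times\mathbb R^r$ with invertible cross-covariance. Let $d<r$ and $\Lambda\ge1$. Suppose that $(Y_-,X,Y_+)\in\mathbb R^r\times\mathbb R^d\times\mathbb R^r$ satisfies:*

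*(i) $\Pr(|X|>u)\le2e^{-u^2/\Lambda^2}$ for all $u\ge0$;*

*(ii) the conditional law of $Y_+$ given $(Y_-,X)$ is $\kappa_X$, where any two laws $\kappa_x,\kappa_{x'}$ have a coupling with mean distance at most $\Lambda|x-x'|$.*

*Then, for a constant $C_0$ depending only on the Gaussian law,*

$$\operatorname{dist}\big((Y_-,Y_+),(\zeta_-,\zeta_+)\big)\ge\exp\big(-C_0\Lambda^{4d/(r-d)}\big).$$

*Proof.* Since the cross-covariance is invertible, so is the covariance of $\zeta_-$. We can therefore write $\zeta_+=\mathsf H\zeta_-+\omega$, with $\mathsf H$ invertible and $\omega$ independent of $\zeta_-$.

For $p\in\mathbb R^r$, let $B_p^-$ be the unit cube centered at $p$. Let $B_p^+$ be a cube centered at $\mathsf Hp$, of a fixed size large enough that

$$\Pr(\zeta_+\in B_p^+\mid\zeta_-\in B_p^-)\ge7/8\quad\text{for all }p.$$

Choose a spacing $\ell$ such that the cubes $B_p^+$, $p\in\ell\mathbb Z^r$, are at distance at least $3$ from one another. For an integer $R\ge1$, consider the $R^r$ points $p\in\ell\{1,\dots,R\}^r$. The Gaussian density gives

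$$\pi_p:=\Pr(\zeta_-\in B_p^-)\ge e^{-C_1R^2}.$$

The constants $C_1,C_2,C_3\ge1$ depend only on the Gaussian law.

Suppose that the distance in the statement is at most $e^{-C_1R^2}/16$. By (i), we may take $u=C_2\Lambda R$ with $\Pr(|X|>u)\le e^{-C_1R^2}/16$. Then, for each grid point $p$,

$$\Pr(Y_-\in B_p^-,\ |X|\le u,\ Y_+\in B_p^+)\ge\Big(\frac78-\frac1{16}-\frac1{16}\Big)\pi_p=\frac34\pi_p,$$

whereas $\Pr(Y_-\in B_p^-)\le\frac{17}{16}\pi_p$. The ratio of these bounds is $12/17>2/3$. By (ii), there is a point $x_p$ with $|x_p|\le u$ and $\kappa_{x_p}(B_p^+)>2/3$.

Let $p\ne p'$. Under any coupling of $\kappa_{x_p}$ and $\kappa_{x_{p'}}$, both samples lie in their respective cubes with probability greater than $1/3$. Their mean distance thus exceeds $1$, and (ii) gives $|x_p-x_{p'}|>1/\Lambda$.

We have found $R^r$ points with this separation in a ball of radius $u$ in $\mathbb R^d$. Comparing volumes,

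$$R^r\le(1+2\Lambda u)^d\le(C_3\Lambda^2R)^d .$$

This inequality is false for $R=\lfloor(C_3\Lambda^2)^{d/(r-d)}\rfloor+1$. For that $R$, the distance must exceed $e^{-C_1R^2}/16$, which gives the stated bound. ∎

*Proof of Theorem 1(b).* Intersect the open dense sets of Lemma 3 over $r\le\min(12,\nu/2)$. Fix a stimulus in the intersection and an admissible model of dimension $d$, and put $r=d+1$. In Eqn. (9), the vectors $\zeta_-=(\zeta_1,\dots,\zeta_r)$ and $\zeta_+=(\zeta_{r+1},\dots,\zeta_{2r})$ have invertible cross-covariance.

Let $X^N=\sqrt N(Z-z_N)$. It is tight by Appendix B, so Lemma 1 applies to its voltage component $X_0^N$. If the spikes of $\tilde v$ differ from those of $v$ in number or position, a small box around $(t_1,\dots,t_\nu)$ shows that $\Delta_N\to1$. Otherwise, define

$$Y_i^N=\sqrt N(t_i^N-t_i)-X_0^N(t_i)/\dot{\tilde v}(t_i),\qquad i\le2r.$$

By Lemma 1, $Y_i^N-\sqrt N(\tau_i^N-t_i)\to0$ in probability.

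Apply Lemma 4 with $Y_-$ and $Y_+$ the first and last $r$ of these variables, and with $X=X^N(t_r)$. Hypothesis (i) is Eqn. (B1). By the Markov property, the law of $Y_+$ given the past up to $t_r$ depends only on $X$. The deterministic shifts in $Y_+$ cancel in a coupling, so Eqn. (B2) and the slope bound in (A3) give (ii). The constant $\Lambda$ depends only on $L$, $T$ and $d$. Hence there is a $\delta\in(0,1)$, depending only on the stimulus and $L$, with

$$\operatorname{dist}\big(Y^N,(\zeta_-,\zeta_+)\big)\ge\delta\quad\text{for all large }N.$$

Finally, moving the faces of a box by $\varepsilon$ changes its probability under $\zeta$ by at most $C'\varepsilon$, since the marginal densities are bounded. Enlarging and shrinking boxes by $\varepsilon$, and using the uniform convergence in Eqn. (9), gives

$$\delta\le\operatorname{dist}\big(Y^N,(\zeta_-,\zeta_+)\big)\le\Delta_N+C'\varepsilon+o(1).$$

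Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### D. General Kinetic Schemes

*Proof of Theorem 2.* Use as coordinates the voltage and the occupancies of all but one state of each channel type. Let $\xi^N$ be $\sqrt N$ times their deviation from the deterministic solution. Taylor's theorem gives Eqn. (8), where $A$ is now the Jacobian of the kinetic equations and $Q$ is $N$ times the Fox-Lu diffusion matrix. Appendix A gives the Gaussian limit.

All occupancies are positive along the deterministic solution, and the chains are irreducible. The channel block of $Q$ is therefore positive definite, and its square root is smooth nearby. The channel SDE is thus admissible and, by Appendix B, has the same limit. The argument following Eqn. (9) again shows that each $\zeta_i$ has positive variance. Hence $\Delta_N\to0$.

For the lower bound, the proofs of Lemma 3 and Theorem 1(b) carry over with occupancies in place of gating variables. Only Lemma 2 needs a new argument, now for $r\le D$.

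At $v\equiv0$, detailed balance provides orthonormal eigenfunctions $\phi_j$ of the channel generators, with eigenvalues $-\lambda_j<0$. Their mean covariation rate at equilibrium is $(\lambda_j+\lambda_l)\mathrm E[\phi_j\phi_l]=2\lambda_j\mathbf 1_{j=l}$. In these coordinates the limit has the form (7), with constant coefficients and the same initial law. By the second hypothesis, the $\lambda_j$ are distinct and the $c_j$ are nonzero. The proof of Lemma 2 therefore applies through Eqn. (10), and $\bar p_0$ vanishes at the $D-1$ points $-\lambda_j$.

Every $\eta_j$ may now be nonzero, so we use stability instead. Write $\bar p_0$ as a polynomial of degree at most $D-1$ divided by $\chi(z)=\det(z+A^{\mathsf T})$. All $D$ zeros of $\chi$ lie in the open right half-plane. Hence, for some constant $\kappa$,

$$\bar p_0(z)=\kappa\prod_j(z+\lambda_j)\big/\chi(z).$$

The sum on the left of Eqn. (10) equals $S(z)/\prod_j(z^2-\lambda_j^2)$, where $S$ is a nonzero even polynomial of degree $2D-4$. Multiplying Eqn. (10) by $\prod_j(z-\lambda_j)$ shows that $\kappa S/\chi$ is a polynomial. But $S$, being even, has at most $D-2$ zeros in the open right half-plane. So $\kappa=0$, and the proof of Lemma 2 ends as before. ∎

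## V. Discussion

The twelve variables of the channel SDE arise from listing channel states, and that derivation gives no reason to think they are all needed. A spike train reveals only one number per spike, and voltage feedback might have cancelled some of the modes. We have shown that, for generic regular stimuli with enough spikes, all twelve directions remain visible. No admissible model of lower dimension then reproduces the spike-time law, even if it is designed for that one stimulus.

The resemblance to the HH equations sought in [4] can nevertheless be kept. Equation (6) changes the familiar subunit model in two ways. It divides each gating noise variance by the number of subunits of that type, and it adds eight scalar processes to the conductances. At equilibrium $\gamma_x=\alpha_x+\beta_x$, and the modes have the voltage-clamp time scales and variances used in [4, 11]. Away from equilibrium, the weights are computed from the current gating variables, and $\alpha_x+\beta_x$ is replaced by $\gamma_x$. These substitutions make the OU description correct to leading order throughout a spike.

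The results also separate three measures of complexity. One Brownian motion is enough, so the reduction of noise sources pursued in [9, 10] can be completed without leading-order error if the coefficients may depend on the stimulus. Five variables are enough for the limiting covariances, and hence for the limiting variances and serial correlations of the interspike intervals. Our five-variable example is artificial, but it shows that agreement of these statistics does not certify a model. The full law requires twelve variables.

We close with the limits of the analysis. We have not evaluated $\delta$, and the bound from Lemma 4 can be extremely small, so reduced models may still be useful approximations. The exceptional stimuli are nowhere dense, but we have not decided whether any particular one, such as a given constant current, belongs to them. Finally, we have treated only spikes that are present in the deterministic response. Spontaneous spikes depend on large deviations of the channel population and require a different analysis.

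## Appendix A: Convergence of the Markov Chain Model

We start from Eqn. (8). The voltage and the occupancies are bounded, so $|\xi^N|=O(\sqrt N)$ deterministically. The drift is therefore $O(|\xi^N|)$, and $d\langle M^N\rangle/dt$ is bounded. Since $\mathrm E|\xi^N(0)|^2$ is bounded, the inequalities of Doob and Gronwall give

$$\sup_N\mathrm E\sup_{t\le T}|\xi^N(t)|^2<\infty .$$

The integrals of both error terms in Eqn. (8) thus tend to zero uniformly in probability.

We use the martingale central limit theorem [19, Thm. 7.1.4] in the following form. Suppose that martingales start at zero, have jumps bounded by constants tending to zero, and have continuous predictable brackets that converge in probability to a continuous deterministic limit. Then they converge in law to the continuous Gaussian martingale with that bracket.

Here the limiting bracket is $\int_0^tQ\,ds$. The same argument applies conditionally on any sequence of initial configurations for which $\xi^N(0)$ is bounded, and it gives the same limit. The ordinary central limit theorem gives the Gaussian limit of $\xi^N(0)$. Hence $(\xi^N(0),M^N)$ converges jointly, with independent limits. The solution of the linear integral equation with matrix $A$ depends continuously, in the uniform norm, on its initial value and forcing. Therefore $\xi^N\Rightarrow\xi$.

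## Appendix B: Estimates for SDE Models

### 1. Concentration and stability

For an admissible model, $X=\sqrt N(Z-z_N)$ solves

$$dX=\mathsf b(t,X)\,dt+\mathsf s(t,X)\,dW,$$

where $\mathsf b(t,0)=0$, $\|\mathsf s\|\le L$, and both coefficients are $L$-Lipschitz in $X$. Let $M=\int\mathsf s\,dW$. Gronwall's inequality gives $\sup_t|X|\le e^{LT}(|X(0)|+\sup_t|M|)$. Each coordinate of $M$ has bracket at most $L^2T$, so the exponential martingale inequality gives

$$\Pr\big(\sup_t|M|>u\big)\le2d\,e^{-u^2/(2dL^2T)}.$$

Combining this with (A2), and absorbing the prefactor into the exponent, we obtain a constant $\Lambda=\Lambda(L,T,d)\ge1$ with

$$\Pr\big(\sup_t|X(t)|>u\big)\le2e^{-u^2/\Lambda^2}.\tag{B1}$$

The Burkholder-Davis-Gundy inequality then gives $\mathrm E|X(t)-X(s)|^4=O(|t-s|^2)$, uniformly in $N$. So $X$ is tight in $C([0,T],\mathbb R^d)$.

If two solutions start from $x$ and $x'$ at time $s$ and use the same Brownian motion, Itô's formula and Gronwall's inequality give

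$$\mathrm E|X^x(t)-X^{x'}(t)|^2\le e^{(2L+L^2)T}|x-x'|^2,\qquad s\le t\le T.\tag{B2}$$

### 2. Linearization

Suppose that $b$ and $\sigma$ are independent of $N$ and have bounded first and second derivatives in $z$. Then

$$\mathsf b=\partial_zb(t,z(t))X+O(N^{-1/2}|X|^2),\qquad\mathsf s=\sigma(t,z(t))+O(N^{-1/2}|X|).$$

By Eqn. (B1), both errors tend to zero in mean square, uniformly in time. The inequalities of Doob and Gronwall show that the uniform distance between $X$ and the solution of the linearized equation, with the same initial value and noise, tends to zero in mean square.

For the five-variable model, expand only in $(V,m,h,n)$. The coefficients are bounded and Lipschitz in $\Theta$, so the same estimate gives convergence to the limit described in Section III D.

### 3. Proof of Lemma 1

Choose small disjoint intervals around the threshold crossings of $\tilde v$. Since $V^N\to\tilde v$ uniformly in probability, the following statements hold with probability tending to one.

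* $V^N$ does not meet $\theta$ outside these intervals.
* Near a downward crossing there is no spike, because $V^N$ exceeded $\theta$ less than 2 ms earlier.
* Near an upward crossing, the first visit to $\theta$ is a spike, by regularity of $\tilde v$. Later visits in that interval are not.

The spike counts therefore agree, and $\tau_i^N\to t_i$ in probability. Moreover,

$$v_N(\tau_i^N)+N^{-1/2}X^N(\tau_i^N)=\theta=v_N(t_i^N).$$

By the mean value theorem, $\sqrt N(\tau_i^N-t_i^N)=-X^N(\tau_i^N)/\dot v_N(s_N)$ for some $s_N$ between $\tau_i^N$ and $t_i^N$. The denominator tends to $\dot{\tilde v}(t_i)>0$. Tightness shows that $X^N(t_i)$ is bounded in probability and that $X^N(\tau_i^N)-X^N(t_i)\to0$ in probability. ∎
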